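# A Short Proof of Consistency for CLR-Based Function Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in function registration is to recover a signal from randomly warped, scaled and translated copies. Ma and Wu (2024) proposed an estimator based on the centered log-ratio (CLR) transformation and proved its strong consistency under a condition on the signal called warping continuity. We prove their proposition, with uniform convergence, from one elementary integral and the scalar law of large numbers. The proof is short because warping continuity holds only for constant signals. We then show that this restriction is unavoidable: under the stated moment constraints, one distribution of smooth warpings makes the estimator inconsistent for every non-constant signal. Finally, we replace warping continuity by a scalar moment condition on the warpings and, for the optimal warpings used by Ma and Wu, obtain uniform consistency for all absolutely continuous signals.

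**Keywords:** function registration · centered log-ratio · strong consistency · time warping functions

## 1 Introduction

Functional observations often share a shape while differing in the timing of their features. Registration removes these differences by composing each observation with an element of the warping space

$$\Gamma=\{\gamma:[0,1]\to[0,1]\mid \gamma(0)=0,\ \gamma(1)=1,\ 0<\dot\gamma<\infty\}.$$

A natural test of a registration method is whether it recovers a signal $g$ from the observations

$$f_i=c_i\,(g\circ\gamma_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

with random scalings $c_i$, warpings $\gamma_i$ and translations $e_i$. Srivastava et al. (2011) and Kurtek et al. (2011) studied this question in the Fisher–Rao framework, where the estimated warpings are centered by their Karcher mean.

Ma and Wu (2024) center instead by an ordinary average in CLR coordinates (Egozcue et al., 2006; Ma et al., 2024). The consistency of the resulting estimator, their Proposition 1, is the main theorem of their paper. Its proof has three components: 1. The optimal warpings are identified. 2. A lemma describes how the expected CLR transformation changes under composition. 3. A law of large numbers for random functions is transferred to the signal through the warping continuity assumption. We know of no other proof. In related work, Wu (2026) controls the CLR transformation in a Sobolev norm and proves consistency of a different, pairwise estimator. Le Méhauté et al. (2026) observe that control of moments in CLR coordinates does not automatically carry over to the warpings themselves.

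Our proof needs none of the three components. We test warping continuity on the polynomials $(t+t^N)/2$ and find that $g(t)=g(t/2)$. The signal is therefore constant, and the estimator is an average of real numbers. The test functions are an instance of the familiar pinching effect (Srivastava and Klassen, 2016).

This proves the proposition in full, but it also shows that the proposition covers less than was intended. Two further results, neither of which is used in the short proof, address this point. Firstly, no reformulation of the condition on $g$ can admit a non-constant signal, because the conclusion would then be false. Secondly, the intended conclusion holds once a mild condition is placed on the warpings.

Section 2 describes the estimator and states the proposition. Section 3 examines the assumptions and compares our proof with the earlier one, and Section 4 concludes. Proofs are in the appendices, and Appendix A alone contains the whole proof of the main result.

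## 2 Signal estimation

### 2.1 Time warping and its CLR representation

Warpings are absolutely continuous, and conditions on their derivatives hold almost everywhere. The warpings in our examples are all smooth, so nothing changes if smoothness is required. We write $\|\cdot\|$ for the $\mathbb L^2([0,1])$ norm, $\|\cdot\|_\infty$ for the uniform norm, and $\gamma_{id}(t)=t$.

Let $\Gamma_1$ be the group of those $\gamma\in\Gamma$ for which $\log\dot\gamma$ is bounded. The CLR transformation maps $\Gamma_1$ onto the bounded functions with integral zero. The transformation and its inverse are

$$\psi_B(\gamma)=\log\dot\gamma-\int_0^1\log\dot\gamma(s)\,ds,\qquad \psi_B^{-1}(h)(t)=\frac{\int_0^t e^{h(s)}ds}{\int_0^1 e^{h(s)}ds}.$$

The square-root velocity function (SRVF) of an absolutely continuous $f$ is $q=\operatorname{sign}(\dot f)\,|\dot f|^{1/2}$. The SRVF of $f\circ\gamma$ is $(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$.

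### 2.2 Mathematical theory on consistency

In Eqn. (1), $g$ is absolutely continuous, and each of the sequences $c_i>0$, $\gamma_i\in\Gamma_1$ and $e_i\in\mathbb R$ is i.i.d. The moment constraints are

$$\mathbb E\,\psi_B(\gamma_i^{-1})=0,\qquad \mathbb E\,c_i=1,\qquad \mathbb E\,e_i=0. \tag{2}$$

The first expectation is required to exist and vanish at almost every $t$. By Fubini's theorem, this includes the case of a zero Bochner mean in $\mathbb L^2$. We denote the sample means of the scalings and translations by $\bar c_n$ and $\bar e_n$.

**Estimation Algorithm** (Ma and Wu, 2024): Let $q_i$ be the SRVF of $f_i$.

1. Choose any reference index $k\in\{1,\dots,n\}$.
2. For each $i$, choose a minimizer $\gamma_i^*$ of $\|q_k-(q_i,\gamma)\|$ over $\gamma\in\Gamma$.
3. Set $\hat\gamma_0=\psi_B^{-1}\big(\frac1n\sum_{i=1}^n\psi_B(\gamma_i^*)\big)$.
4. Set $\tilde f_i=f_i\circ\gamma_i^*\circ\hat\gamma_0^{-1}$.
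5. Output $\hat g_n=\frac1n\sum_{i=1}^n\tilde f_i$.

Step 3 presupposes that the chosen minimizers lie in the domain of $\psi_B$. The warping continuity condition of Ma and Wu is the following.

**Assumption 1.** *There is a constant $C_g>0$ such that, for all $\gamma,\eta\in\Gamma_1$,*

$$\|g\circ\gamma-g\|\le C_g\,\|\psi_B(\gamma\circ\eta)-\psi_B(\eta)\|.$$

We state their result with uniform convergence, which implies both pointwise and $\mathbb L^2$ convergence. The proof is in Appendix A.

**Proposition 1.** *Suppose that $g$ satisfies Assumption 1 and that Eqn. (2) holds. Then, whatever choices are made in Steps 1 and 2,*

$$\|\hat g_n-g\|_\infty\to0\quad\text{almost surely as } n\to\infty.$$

**Remark 1:** The proof uses Assumption 1 only with $\eta=\gamma_{id}$, so the constant may be allowed to depend on $\eta$. It shows that the assumption forces $g$ to be constant. In particular, the bimodal signal in Simulation 1 of Ma and Wu (2024) does not satisfy it.

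## 3 Effects of the assumptions

We now drop Assumption 1 and ask what is true for non-constant signals.

### 3.1 A closed form of the estimator

Write $\eta_i=\gamma_i^{-1}$ and $h_i=\psi_B(\eta_i)$, and let $m_n=\psi_B^{-1}\big(\frac1n\sum_{i=1}^n h_i\big)$. Explicitly,

$$m_n(t)=\frac{\int_0^tG_n(s)\,ds}{\int_0^1G_n(s)\,ds},\qquad G_n=\Big(\prod_{i=1}^n\dot\eta_i\Big)^{1/n}. \tag{3}$$

Thus $\dot m_n$ is the normalized geometric mean, or logarithmic pool (Genest and Zidek, 1986), of the densities $\dot\eta_i$. In their proof, Ma and Wu take the optimal warpings to be

$$\gamma_i^*=\gamma_i^{-1}\circ\gamma_k. \tag{4}$$

With this choice the reference index cancels exactly, as we show in Appendix B.

**Lemma 1.** *The warping in Eqn. (4) is a minimizer in Step 2, and it is the only one if $g$ is constant on no interval. With this choice, for every $n$ and $k$,*

$$\hat g_n=\bar c_n\,(g\circ m_n^{-1})+\bar e_n. \tag{5}$$

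The identification of the minimizer goes back to Srivastava et al. (2011). Our uniqueness argument uses the cumulative variation of $g$, a device also used for registration by Chakraborty and Panaretos (2021). The cancellation behind Eqn. (5) is the finite-sample form of Lemma 1 of Ma and Wu (2024).

### 3.2 Effect of the condition on the signal

One might hope to weaken Assumption 1 and retain the rest of Proposition 1. The next result, proved in Appendix C, rules this out.

**Proposition 2.** *There is a distribution of smooth warpings, with $\mathbb E\,h_i=0$ and $\|h_i\|^2\le3$, that has the following property. Take $c_i=1$, $e_i=0$ and the minimizers in Eqn. (4). Almost surely, there is a subsequence along which, for every absolutely continuous $g$,*

$$\hat g_n\to g(0)\quad\text{pointwise on }[0,1)\text{ and in }\mathbb L^2.$$

Constant signals clearly satisfy Assumption 1. Hence, for the minimizers in Eqn. (4), the following are equivalent:

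1. $g$ satisfies Assumption 1.
2. $g$ is constant.
3. $\|\hat g_n-g\|\to0$ almost surely under every distribution satisfying Eqn. (2).

Appendix A therefore covers every signal for which a statement of the form of Proposition 1 can be true.

### 3.3 Effect of the warping distribution

The failure in Proposition 2 is caused by rare, tall and narrow spikes in $h_i$, which the $\mathbb L^2$ norm does not control. One scalar moment excludes this behavior. Define

$$D_i=-\int_0^1\log\dot\eta_i(t)\,dt=\log\int_0^1e^{h_i(t)}dt,$$

which is nonnegative by Jensen's inequality. The following result is proved in Appendix D.

**Proposition 3.** *Let $g$ be any absolutely continuous function. Suppose that Eqn. (2) holds and that $\mathbb E\,D_i<\infty$. Then, with the minimizers in Eqn. (4) and any choice of reference indices, $\|\hat g_n-g\|_\infty\to0$ almost surely.*

Since $D_i\le\|h_i\|_\infty$, the extra condition holds, for example, when $h_i$ is a finite expansion in fixed bounded basis functions with integrable coefficients.

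**Remark 2:** By Lemma 1, Eqn. (4) is automatic unless $g$ has a flat piece. With a flat piece, the choice does matter. Let $f_i=g$ with $g(t)=\min(t,\frac12)$, and let $\rho\ne\gamma_{id}$ be a smooth warping that fixes each point of $[0,\frac12]$. Both $\rho$ and $\gamma_{id}$ are minimizers in Step 2. If they are chosen alternately, then $\hat g_n(t)=Zt$ on $[0,\frac12]$ for every even $n$, where $Z=\int_0^1\sqrt{\dot\rho}<1$.

### 3.4 Comparison with the previous proof

Appendix A differs from the proof of Ma and Wu (2024) in three respects.

1. The earlier proof relies on Eqn. (4). Ours uses no property of the optimization in Step 2, and so covers non-unique minimizers.
2. The earlier proof establishes a lemma on expectations under composition with a fixed warping, and applies it to the random warping $\gamma_k$. Ours needs no lemma, and $k$ may depend on $n$ and on the data.
3. The earlier proof needs a law of large numbers in $\mathbb L^2$. Ours uses only $\bar c_n\to1$ and $\bar e_n\to0$, with no condition on the distribution of the warpings.

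## 4 Discussion

We have reduced the consistency proposition of Ma and Wu to one explicit integral and the scalar law of large numbers. The argument shows that warping continuity characterizes constant signals, and Proposition 2 shows that no condition on the signal alone can do better. For non-constant signals, Proposition 3 justifies the estimator through a moment condition on the warpings. These findings concern only the Estimation Algorithm, and not the Bayesian samplers of the same paper. Rates of convergence and the effect of observation noise are left for future work.

## A Proof of Proposition 1

For integers $N\ge2$, let $\rho_N(t)=(t+t^N)/2$. Then $\rho_N\in\Gamma_1$, and $\psi_B(\rho_N)$ equals $\log(1+Nt^{N-1})$ minus its mean. Subtracting the mean does not increase the $\mathbb L^2$ norm, and $\log(1+x)\le4\log(1+x^{1/4})\le4x^{1/4}$ for $x\ge0$. Hence

$$\|\psi_B(\rho_N)\|^2\le16\int_0^1\sqrt{Nt^{N-1}}\,dt=\frac{32\sqrt N}{N+1}\longrightarrow0.$$

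Assumption 1, with $\gamma=\rho_N$ and $\eta=\gamma_{id}$, now gives $\|g\circ\rho_N-g\|\to0$. On the other hand, $g(\rho_N(t))\to g(t/2)$ boundedly on $[0,1)$. So $g(t)=g(t/2)$ almost everywhere, and by continuity everywhere. Iterating gives $g(t)=g(t/2^j)\to g(0)$, so $g$ is constant.

Each $f_i=c_ig+e_i$ is then constant, and is unchanged by any warping. By the strong law of large numbers, almost surely,

$$\hat g_n=\bar c_n\,g+\bar e_n\longrightarrow g\quad\text{uniformly on }[0,1].\qquad\square$$

## B Proof of Lemma 1

Let $q_g$ be the SRVF of $g$, so that $q_i=\sqrt{c_i}\,(q_g,\gamma_i)$. For $\gamma\in\Gamma$, put $u=(q_g,\gamma_k)$ and $v=(q_g,\gamma_i\circ\gamma)$. A change of variables gives $\|u\|=\|v\|=\|q_g\|$, and therefore

$$\|q_k-(q_i,\gamma)\|^2=(\sqrt{c_k}-\sqrt{c_i})^2\|q_g\|^2+\sqrt{c_kc_i}\,\|u-v\|^2.$$

The choice $\gamma=\gamma_i^{-1}\circ\gamma_k$ gives $u=v$. It is thus a minimizer, and every minimizer satisfies $u=v$.

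Let $V(t)=\int_0^t|\dot g|$. Integrating $u^2=v^2$ over $[0,t]$ shows that every minimizer satisfies $V\circ\gamma_k=V\circ\gamma_i\circ\gamma$. If $g$ is constant on no interval, then $V$ is strictly increasing, and so $\gamma=\gamma_i^{-1}\circ\gamma_k$.

Now take $\gamma_i^*=\eta_i\circ\gamma_k$. By the chain rule, the derivative of $\hat\gamma_0$ is a constant multiple of

$$\Big(\prod_{i=1}^n\dot\gamma_i^*\Big)^{1/n}=(G_n\circ\gamma_k)\,\dot\gamma_k.$$

By Eqn. (3), so is the derivative of $m_n\circ\gamma_k$. Both maps fix $0$ and $1$, and hence $\hat\gamma_0=m_n\circ\gamma_k$. It follows that $\gamma_i\circ\gamma_i^*\circ\hat\gamma_0^{-1}=m_n^{-1}$, so $\tilde f_i=c_i\,(g\circ m_n^{-1})+e_i$. Averaging over $i$ gives Eqn. (5). $\square$

## C Proof of Proposition 2

The intervals $I_j=(16^{-j},\,4\cdot16^{-j})$, $j\ge1$, are disjoint. Choose smooth functions $0\le b_j\le1$ that vanish outside $I_j$ and equal $1$ on its middle third. Let $J_i$ and $S_i$, $i\ge1$, be mutually independent, with $\mathbb P(J_i=j)=2^{-j}$ and $\mathbb P(S_i=\pm1)=\frac12$. Define

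$$h_i=S_i\,4^{J_i}\Big(b_{J_i}-\int_0^1b_{J_i}\Big),\qquad \gamma_i=\big(\psi_B^{-1}(h_i)\big)^{-1}.$$

The $\gamma_i$ are i.i.d. smooth elements of $\Gamma_1$, and $\|h_i\|^2\le16^{J_i}|I_{J_i}|=3$. For each fixed $t$, the variable $h_i(t)$ is bounded, since $t$ lies in at most one $I_j$. By symmetry, $\mathbb E\,h_i=0$, both pointwise and in $\mathbb L^2$. Moreover,

$$\dot m_n=\frac{w_n}{Z_n},\qquad w_n=\exp\Big(\frac1n\sum_{i=1}^nS_i\,4^{J_i}b_{J_i}\Big),\qquad Z_n=\int_0^1w_n.$$

For $n=2^j$, let $E_j$ be the event that exactly one index $i\le n$ has $J_i=j$, and that $S_i=1$ for this index. Then

$$\mathbb P(E_j)=\frac12\Big(1-\frac1n\Big)^{n-1}\ge\frac1{2e}.$$

The event that infinitely many $E_j$ occur therefore has probability at least $1/(2e)$. It is invariant under finite permutations of the i.i.d. pairs $(J_i,S_i)$. Such events have probability $0$ or $1$ (Hewitt and Savage, 1955), so it has probability $1$.

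Fix an outcome in this event, and let $n=2^j$ run through the values for which $E_j$ occurs. On the middle third of $I_j$ we have $w_n=\exp(4^j/n)=e^n$, so

$$Z_n\ge n^{-4}e^n\longrightarrow\infty.$$

For $0<\delta<1$, only finitely many of the intervals meet $[\delta,1]$. Hence $w_n$ is bounded there by a constant $K_\delta$ independent of $n$, and

$$1-m_n(\delta)\le K_\delta/Z_n\longrightarrow0.$$

As $\delta$ is arbitrary, $m_n^{-1}(t)\to0$ for every $t<1$. By Eqn. (5), $\hat g_n(t)=g(m_n^{-1}(t))\to g(0)$ on $[0,1)$. Bounded convergence gives the same limit in $\mathbb L^2$. $\square$

## D Proof of Proposition 3

Put $a=\exp(-\mathbb E\,D_1)>0$, $A_n=\frac1n\sum_{i=1}^n\dot\eta_i$ and $A=\mathbb E\,\dot\eta_1$. Then $\int_0^1A_n=\int_0^1A=1$, and $G_n\le A_n$ by the arithmetic–geometric mean inequality.

Since $\log\dot\eta_i(t)=h_i(t)-D_i$, the scalar strong law applies to both $\log\dot\eta_i(t)$ and $\dot\eta_i(t)$ for almost every $t$. By Fubini's theorem, almost surely,

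$$G_n\to a\quad\text{and}\quad A_n\to A\qquad\text{almost everywhere on }[0,1].$$

Fix such an outcome. As in the generalized dominated convergence theorem (Pratt, 1960), apply Fatou's lemma to the nonnegative functions $A_n+a-|G_n-a|$. This gives

$$1+a\le1+a-\limsup_{n\to\infty}\int_0^1|G_n-a|,$$

so $G_n\to a$ in $\mathbb L^1$. Because $a>0$, Eqn. (3) yields

$$\|m_n^{-1}-\gamma_{id}\|_\infty=\|m_n-\gamma_{id}\|_\infty\longrightarrow0.$$

Since $g$ is uniformly continuous, $g\circ m_n^{-1}\to g$ uniformly. Finally, $\bar c_n\to1$ and $\bar e_n\to0$ almost surely, so Eqn. (5) gives $\|\hat g_n-g\|_\infty\to0$ almost surely. $\square$
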